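\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cN{\mathcal N}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\cV{\mathcal V}
\newcommand\cZ{\mathcal Z}

\begin{document}
\title{Sliding without Hopf bifurcation in systems with $o(|x|)$ nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For continuous systems $\dot x=A(\alpha)x+o(|x|)$ with invertible $A(\alpha)$, Hooton, Balanov, Krawcewicz and Rachinskii derived the Hopf bifurcation from a non-zero winding number along a contour that avoids all resonances. We prove the converse in dimension at least six, for piecewise analytic $A$ that is hyperbolic at the ends of the parameter interval. If no such contour exists, then some system of this class has no non-constant periodic solution of any amplitude or period. We also construct a Lipschitz family in $\R^4$, with a smooth invertible linearization and a remainder of order $O(|x|^n)$ for every $n$, in which a saddle becomes a sink and no cycle ever appears. Four is the least dimension in which this can happen.
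\end{abstract}

\section{Introduction}

{\bf Subject and goal.}
Consider a family
\begin{equation}\label{sys}
\dot x=f(\alpha,x)=A(\alpha)x+o(|x|),\qquad \alpha\in I=[\alpha_-,\alpha_+],\quad x\in\R^d,
\end{equation}
where $f$ is continuous and all the matrices $A(\alpha)$ are invertible. Suppose that the origin is hyperbolic for $\alpha=\alpha_\pm$, with different unstable dimensions. Then complex eigenvalues have to cross the imaginary axis, and one expects small cycles. When the crossing occurs at an isolated parameter value, this expectation has been confirmed by topological methods under various regularity and multiplicity assumptions (see \cite{AY,CMY,Ize85,KK,AED}).

Hooton, Balanov, Krawcewicz and Rachinskii \cite{HBKR} observed that, in systems with interval uncertainty, eigenvalues may {\it slide} along the imaginary axis over a whole interval of parameters. They proved a bifurcation theorem for \eqref{sys} which covers this case. Its price is a non-resonance hypothesis, condition {\bf (P5)} of \cite{HBKR}: the critical frequencies must be enclosed by contours in the $(\alpha,\beta)$-plane on which no integer multiple of $i\beta$ is an eigenvalue. This hypothesis makes a certain degree well defined, and at an isolated crossing it holds automatically. One might therefore suspect that it only reflects the method.

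Our goal is to show that it reflects the problem. We prove two results.
\begin{itemize}
\item For piecewise analytic $A$ and $d\ge6$, the existence of a non-resonant contour with non-zero winding number is {\it necessary and sufficient} for every system \eqref{sys} to undergo the Hopf bifurcation. Without such a contour, all cycles can be removed, including the large and the long ones (Theorem \ref{thm:main}).
\item In $\R^4$, two sliding modes whose frequency ratio moves from $1$ to $2$ allow a change of stability without any cycles. Here $A$ is smooth, and $f$ is Lipschitz in $x$ and of class $C^1$ away from $x=0$ (Theorem \ref{thm:example}).
\end{itemize}
Both results concern the class of nonlinearities used in \cite{HBKR}, which does not require $D_xf$ to be continuous at $x=0$.

Converse bifurcation theorems for abstract operator equations were obtained by Ize using obstruction theory (see \cite{Ize85,Ize88}). In our problem the perturbation has to be a vector field, and all periods have to be excluded at once. That a cycle can disappear through an unbounded growth of its period has been known since Fuller \cite{Fuller}. Wilson's plugs \cite{Wilson}, and their parametric version due to Peralta-Salas, del Pino and Presas \cite{PPP}, destroy the cycles of non-singular fields. However, a plug changes a field by an amount comparable to the field itself, so inserting plugs directly near the origin would destroy the linearization.

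\medskip
{\bf Method.}
At a $1{:}1$ resonance, a cycle of the second mode can be moved to the first mode through periodic solutions of the linear system. At a $1{:}2$ resonance, it can be moved back, and it arrives as a curve running twice around the second mode. Repeating this circuit sends the cycle, together with the degree it carries, to infinite period. We accommodate all the repetitions in nested solid tori that shrink to a Smale solenoid \cite{Smale}. The flow in these tori consists of nested rotations, in the spirit of Bowen and Franks \cite{BF}.

In the general case, we first build a Lyapunov function whose critical points lie near the Hopf points of a perturbed linear family. We join these points to one another, or to infinite period, by surfaces of approximate cycles. Near these surfaces the field is close to the generator of a free circle action. The motion in the {\it orbit space} of this action can be made arbitrarily slow, so Wilson's plugs can be inserted there without affecting the linearization.

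\medskip
Section \ref{sec:prelim} recalls the result of \cite{HBKR} and describes the solenoid. The results are stated in Section \ref{sec:results}. Section \ref{sec:example} contains the four-dimensional example, and Section \ref{sec:proof} the proof of the general theorem. The form of Wilson's construction that we need is given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hopf bifurcation and resonances}

Throughout, $A:I\to GL(d,\R)$ is continuous and $A(\alpha_\pm)$ are hyperbolic. ``Smooth'' means $C^\infty$, and $S^1=\R/2\pi\mathbb Z$. Put $M=I\times(\R^d\setminus\{0\})$. A vector field is {\it vertical} if it is tangent to the level sets of $\alpha$. The derivative of a function $L$ along a field $X$ is denoted $XL$.

\begin{definition}
A continuous map $f:I\times\R^d\to\R^d$ is {\it admissible} if
\[
\sup_\alpha|f(\alpha,x)-A(\alpha)x|=o(|x|)\qquad\text{as } x\to0.
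\]
\end{definition}

Together with the invertibility of $A$, this amounts to conditions {\bf (P0)}--{\bf (P3)} of \cite{HBKR}. Set
\[
\Lambda(\alpha,\beta)=\det(i\beta\,{\rm Id}-A(\alpha)),\qquad
\cZ=\{(\alpha,\beta)\in I\times(0,\infty):\ \Lambda(\alpha,l\beta)=0\text{ for some }l\in\mathbb N\},
\]
and consider the following condition.

\medskip\noindent
{\bf (W)} There is a set $\cD\subset I\times(0,\infty)$, homeomorphic to a closed disc, such that $\partial\cD\cap\cZ=\emptyset$ and $\deg(\Lambda,\cD)\ne0$.

\begin{theorem}[\cite{HBKR}]\label{thm:HBKR}
If {\bf (W)} holds and $f$ is admissible, then for some $\alpha_k\in I$ system \eqref{sys} has non-constant periodic solutions $x_k$ with bounded periods and $\max_t|x_k(t)|\to0$.
\end{theorem}

This is what the proof in \cite[Section 5]{HBKR} establishes. The requirement $\partial\cD\cap\cZ=\emptyset$ is {\bf (P5)}(iii), and the coefficient of $(\mathbb Z_1)$ in the $S^1$-degree computed there is $\pm\deg(\Lambda,\cD)$. The remaining hypotheses {\bf (P4)} and {\bf (P5)}(ii) serve only to make this number non-zero for one of the discs.

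\subsection{A flow on a solenoid}

Let $\cV=S^1\times\{w\in\C:|w|\le1\}$ and $G=\{|w|\le1/4\}\subset\cV$. Vector fields on $\cV$ are written as pairs $(\dot\theta,\dot w)$. Given an integer $q\ge2$, put
\[
\lambda=\frac1{4q^2},\qquad \Phi(\theta,w)=\Big(q\theta,\ \tfrac12e^{-i\theta}+\lambda w\Big).
\]
Since $\sin(\pi/q)>2\lambda$, the map $\Phi$ embeds $\cV$ into $\{7/16\le|w|\le9/16\}$. In particular, the sets $\Phi^n(G)$, $n\ge0$, are disjoint. Define
\[
S=\bigcap_{n\ge0}\Phi^n(\cV),\qquad K=S\cup\bigcup_{n\ge0}\Phi^n(S^1\times\{0\}).
\]
Fix a smooth cut-off $\chi=\chi(|w|)$ equal to $1$ for $|w|\le3/4$ and to $0$ near $|w|=1$.

\begin{lemma}\label{lem:sol}
There is a $C^1$ map $Y:\cV\to\C$ such that:

(i) $Y=-iw/q$ outside $\Phi(\cV)$, and $\Phi$ carries the field $(1,\chi Y-(1-\chi)iw)$ to $q\,(1,Y)$;

(ii) on $\Phi^n(G)$, the field $(1,Y)$ is the image of $q^{-n}(1,-iw/q)$ under $\Phi^n$;

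(iii) $S$ is invariant under $(1,Y)$, its path components are orbits, and every closed curve in $S$ has degree zero in $\theta$.

\noindent Moreover, $K$ is compact and its upper box dimension is less than $3/2$.
\end{lemma}

\begin{proof}
Put $Y_0=i(1-1/q)\chi w$, and let $Y_n=(\lambda/q)^nY_0\circ\Phi^{-n}$ on $\Phi^n(\cV)$ and $Y_n=0$ elsewhere. We have $\Phi^n(\theta,w)=(q^n\theta,c_n(\theta)+\lambda^nw)$ with $|c_n'|=O(q^n)$. Hence $\|D\Phi^{-n}\|=O(\lambda^{-n})$ and $\|Y_n\|_{C^1}=O(q^{-n})$. Therefore
\[
Y=-iw/q+\sum_{n\ge1}Y_n
\]
is of class $C^1$. The identities
\[
\chi Y-(1-\chi)iw=-iw+\sum_{n\ge0}Y_n,\qquad
qY\circ\Phi=-\tfrac i2e^{-i\theta}+\lambda\Big(-iw+\sum_{n\ge0}Y_n\Big)
\]
give (i). As $\chi=1$ on $G\cup\Phi(\cV)$, induction gives (ii) and shows that $(1,Y)$ is tangent to the boundary of each $\Phi^n(\cV)$. So $S$ is invariant. A disc $\{\theta={\rm const}\}$ meets $\Phi^n(\cV)$ in $q^n$ disjoint discs of radius $\lambda^n$, hence it meets $S$ in a totally disconnected set. Also, the degree of a closed curve in $\Phi^n(\cV)$ is divisible by $q^n$. This proves (iii).

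Finally, the circles in $K$ accumulate only on $S$, and $K$ lies within distance $\lambda^n$ of the first $n+1$ of them, whose total length is $O(q^n)$. Its upper box dimension is thus at most $1+\log q/\log(4q^2)<3/2$.
\end{proof}

\section{Main results}\label{sec:results}

\subsection{Abstract result}

We call $A$ {\it piecewise analytic} if $I$ is a finite union of closed intervals on each of which $A$ is real analytic. No assumption is made on multiplicities, Jordan blocks or resonances.

\begin{theorem}\label{thm:main}
Let $d\ge6$, and let $A:I\to GL(d,\R)$ be continuous, piecewise analytic and hyperbolic at $\alpha_\pm$. The following are equivalent:

(a) condition {\bf (W)} holds;

(b) for every admissible $f$, family \eqref{sys} has non-constant periodic solutions with bounded periods and arbitrarily small amplitudes;

(c) for every admissible $f$, there is an $\alpha\in I$ for which \eqref{sys} has a non-zero equilibrium or a non-constant periodic solution.
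\end{theorem}

\subsection{A Lipschitz system in dimension four}

Let $I=[-4,4]$ and $x=(z_1,z_2)\in\C^2=\R^4$. Take
\begin{equation}\label{A}
A(\alpha)={\rm diag}\big(\tau_1(\alpha)+i,\ \tau_2(\alpha)+i\omega(\alpha)\big),
\end{equation}
where $\tau_1,\tau_2,\omega$ are any smooth functions such that
\begin{gather*}
\tau_1<0<\tau_2\ \text{ on }[-4,-3),\qquad \tau_1=\tau_2=0\ \text{ on }[-3,3],\qquad \tau_1,\tau_2<0\ \text{ on }(3,4],\\
1\le\omega\le2,\qquad \omega=1\ \text{ on }[-4,-2],\qquad\omega=2\ \text{ on }[-1,4].
\end{gather*}
The unstable dimension is $2$ at $\alpha=-4$ and $0$ at $\alpha=4$.

\begin{theorem}\label{thm:example}
For the linearization \eqref{A}, there is an admissible $f$ such that:

(i) $f$ is of class $C^1$ on $M$ and globally Lipschitz in $x$, uniformly in $\alpha$;

(ii) $f(\alpha,x)-A(\alpha)x=O(|x|^n)$ as $x\to0$ for every $n$, uniformly in $\alpha$;

(iii) for every $\alpha\in I$, the only stationary or periodic solution of \eqref{sys} is $x=0$.
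\end{theorem}

\begin{remark}
The dimension cannot be lowered. For $d\le3$ there is at most one pair of imaginary eigenvalues, and a change of the unstable dimension forces the Hopf bifurcation by \cite[Theorem 3.5(c)]{HBKR}.

The frequency range cannot be narrowed either. Replace $\omega$ by a continuous function whose range is a proper subinterval of $[1,2]$. The set $\cZ$ consists of the graphs of $1/l$ and $\omega/l$ over $[-3,3]$. If $\min\omega>1$, a disc isolates the graph of $\omega$. If $\max\omega<2$, a disc isolates the union of the graphs of $1$ and $\omega$. In both cases the degree is $\pm1$, and Theorem \ref{thm:HBKR} applies.
\end{remark}

\begin{remark}
The nonlinearity constructed in the proof of Theorem \ref{thm:main} is only claimed to be continuous. We do not know whether that theorem holds for $d=4,5$.
\end{remark}

\subsection{Theorem \ref{thm:example} and interval systems}

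\begin{corollary}
The non-resonance hypotheses {\bf (P5$'$)}--{\bf (P5$'''$)} of \cite[Theorem 3.5(a)--(c)]{HBKR} and {\bf (R5$'$)}--{\bf (R5$'''$)} of \cite[Theorem 3.7]{HBKR} cannot be omitted, even for $d=4$.
\end{corollary}

\begin{proof}
The first assertion is immediate from Theorem \ref{thm:example}. For the second, replace each real entry of \eqref{A} by an interval of small radius around it, and take $f-Ax$ as the nonlinearity. The interval hull of the characteristic polynomials has a non-vanishing constant term, is $2$-unstable at $\alpha=-4$, and is stable at $\alpha=4$. Thus conditions {\bf (R0)}--{\bf (R4)} of \cite{HBKR} hold, while the selector $f$ has no cycles.
\end{proof}

\section{Example: proof of Theorem \ref{thm:example}}\label{sec:example}

We use Lemma \ref{lem:sol} with $q=2$, so $\lambda=1/16$. Put
\[
H=|z_2|^2-|z_1|^2,\qquad A_0={\rm diag}(i,i\omega).
\]
We place solid tori in the level sets of $(\alpha,H)$ so that one circuit around the segment $[-2,2]\times\{0\}$ in the $(\alpha,H)$-plane maps a torus into itself by $\Phi$.

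\subsection{Coordinates}

For $(h,\xi)\in(\R\times\C)\setminus\{0\}$, define $r_1,r_2\ge0$ by $r_2^2-r_1^2=h$ and $r_1r_2=|\xi|$. Let $\varphi\in(-\pi,\pi]$ be the argument of $\xi$. Let $\kappa\in[0,1]$ be a smooth function of $h/|\xi|$, equal to $0$ for $h\le-|\xi|$ and to $1$ for $h\ge|\xi|$. For $k=1,2$, set
\[
E_k(h,\theta,\xi)=\big(r_1e^{i(\theta+\kappa\varphi)},\ r_2e^{i(k\theta-(1-\kappa)\varphi)}\big).
\]
At this point $H=h$, $|z_1z_2|=|\xi|$ and $|x|^4=h^2+4|\xi|^2$. Also,
\begin{equation}\label{E}
E_k=\big(\xi e^{i\theta}/r_2,\ r_2e^{ik\theta}\big)\ \text{ if }h\ge|\xi|,\qquad
E_k=\big(r_1e^{i\theta},\ \bar\xi e^{ik\theta}/r_1\big)\ \text{ if }h\le-|\xi|.
\end{equation}
The map $E_k$ is a smooth local diffeomorphism near the cone
\begin{equation}\label{cone}
\{|\xi|\le|h|/2\}\cup\{\xi\ne0,\ |\varphi|\le\pi/6\}.
\end{equation}
On the first part this follows from \eqref{E}. On the second part, the Jacobian of $(\theta,\varphi)\mapsto(\arg z_1,\arg z_2)$ equals $-1-(k-1)\kappa\ne0$. There $E_k$ is also injective, since $k\arg z_1-\arg z_2=(1+(k-1)\kappa)\varphi$ determines $\varphi$, and then $\theta$.

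\subsection{Solid tori}

Cover $\Pi=\big((-3,3)\times\R\big)\setminus\big([-2,2]\times\{0\}\big)$ by the open sets
\begin{align*}
\Pi_1&=\{(\alpha,h)\in\Pi:\ \alpha<0,\ \text{ or }\ \alpha<2\text{ and }h>0\},\\
\Pi_2&=\{(\alpha,h)\in\Pi:\ \alpha>1,\ \text{ or }\ \alpha>-1\text{ and }h<0\}.
\end{align*}
Their intersection consists of $O_-=(-1,0)\times(-\infty,0)$ and $O_+=(1,2)\times(0,\infty)$.

Take a smooth function $p_0(\alpha)$ on $(-3,3)$ which vanishes on $[-2,2]$, is positive elsewhere, and tends to infinity at $\pm3$. Take a smooth $\gamma(\alpha)\in[0,1]$ equal to $0$ for $\alpha\le0$ and to $1$ for $\alpha\ge1$. Put
\[
\sigma=\sqrt{h^2+p_0^2},\qquad \delta_0(\sigma)=\tfrac1{10}e^{-1/\sigma}.
\]
The function $\delta_0$ is increasing, has a bounded derivative, and satisfies $\delta_0(\sigma)\le\sigma/20$. Define
\begin{align*}
p&=p_0,&\delta&=\delta_0(\sigma)&&\text{on }\Pi_1,\\
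p&=p_0+\tfrac12\gamma\,\delta_0(\sigma),&\delta&=(1-\gamma+\lambda\gamma)\,\delta_0(\sigma)&&\text{on }\Pi_2,
\end{align*}
and let $\Psi_k:\Pi_k\times\cV\to M$ be given by
\[
\Psi_k(\alpha,h,\theta,w)=\big(\alpha,\ E_k(h,\theta,\xi)\big),\qquad \xi=p+\delta e^{i(k-1)\theta}w.
\]

Each $\Psi_k$ is an embedding. Indeed, if $p\ge2\delta$, then $(h,\xi)$ lies in the second part of \eqref{cone}. If $p<2\delta$, then $p_0<\sigma/10$ and $|\xi|<3\sigma/20<|h|/2$, so injectivity follows from \eqref{E} unless $k=2$ and $h>0$. In that last case $\gamma=1$ and $p\ge8\delta$, so it does not arise.

By \eqref{E},
\begin{equation}\label{glue}
\Psi_2(\alpha,h,\cdot)=\Psi_1(\alpha,h,\cdot)\ \text{ on }O_-,\qquad
\Psi_2(\alpha,h,\cdot)=\Psi_1(\alpha,h,\Phi(\cdot))\ \text{ on }O_+.
\end{equation}
On the images of $\Psi_1$ and $\Psi_2$, the ratio $|x|^2/\sigma$ lies between two positive constants. So the tori go to infinity as $|\alpha|\to3$, and they shrink to the origin as $(\alpha,h)$ approaches $[-2,2]\times\{0\}$. Consequently, every point of $M$ with $(\alpha,H)\notin\Pi$ has a neighborhood that misses both images. Since $\Phi(S)=S$, it follows that
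\[
\cS=\Psi_1(\Pi_1\times S)\cup\Psi_2(\Pi_2\times S)
\]
is closed in $M$.

\subsection{Motion along the levels of $H$}

Put $\beta=\omega$ on $\Pi_1\cap\{h>0\}$, and $\beta=1$ on the rest of $\Pi_1$ and on $\Pi_2$. In the chart $\Psi_k$, the field $A_0x$ reads
\[
\dot h=0,\qquad\dot\theta=\beta,\qquad\dot w=i(1-\omega)w.
\]
Where $\omega=k$, this holds because the flow shifts $\theta$ and fixes $\xi$. Elsewhere $k=1$ and $p=0$, and it follows from \eqref{E}.

Define a vertical field $X$ as follows. Over $\Pi_k$, let it be
\[
\dot h=0,\qquad\dot\theta=\beta,\qquad\dot w=\chi\beta Y+(1-\chi)\,i(1-\omega)w
\]
on the image of $\Psi_k$, and $A_0x$ off this image. Where $(\alpha,H)\notin\Pi$, let $X=A_0x$.

The two definitions clearly agree over $O_-$. Over $O_+$, the first chart has $\beta=\omega=2$ and gives the field $2(1,Y)$. By Lemma \ref{lem:sol}(i) and \eqref{glue}, this field equals $A_0x$ outside $\Phi(\cV)$, and on $\Phi(\cV)$ it equals the field given by the second chart. Thus $X$ is a well-defined $C^1$ field on $M$, and $XH=0$.

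\begin{lemma}\label{lem:lip}
The derivative $D_xX$ is bounded, and $X-A_0x=O(|x|^n)$ for all $n$, uniformly in $\alpha$.
\end{lemma}

\begin{proof}
In the local coordinates $(h,\theta,\xi)$, we have $X-A_0x=D_\xi E_k\cdot P$, where
\[
P=\delta e^{i(k-1)\theta}\chi\cdot\big(\beta Y-i(1-\omega)w\big),\qquad w=e^{-i(k-1)\theta}(\xi-p)/\delta .
\]
Since $\partial_hp$ and $\partial_h\delta$ are bounded,
\[
|P|+|\partial_\theta P|\le C\delta\le C'|x|^2,\qquad|\partial_hP|+|D_\xi P|\le C.
\]
Next, $E_k(c^2h,\theta,c^2\xi)=cE_k(h,\theta,\xi)$ for $c>0$, and the cone \eqref{cone} has a compact base. Hence
\[
|D_xh|+|D_x\xi|\le C|x|,\qquad |D_x\theta|+|D_\xi E_k|\le C|x|^{-1},\qquad |D_x(D_\xi E_k)|\le C|x|^{-2}.
\]
The chain rule now bounds $D_xX$. Finally, $|X-A_0x|\le C\delta_0(C|x|^2)/|x|$.
\end{proof}

\subsection{Motion across the levels of $H$}

Define the {\it tail} as the image of
\[
\Psi_0(\alpha,h,\theta,w)=\big(\alpha,E_1(h,\theta,\delta_0(h)w)\big),\qquad 1<\alpha\le4,\quad h>0,\quad(\theta,w)\in G.
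\]
Over $O_+$, we have $\Psi_0=\Psi_1$. The tail misses the image of $\Psi_2$, on which $|z_1z_2|\ge\frac7{16}\delta_0(h)$ for $h>0$. So $X=A_0x$ on the tail.

Let $\cT$ be the union of the tail and all the sets $\Psi_k(\Pi_k\times\Phi^n(G))$, $k=1,2$, $n\ge0$. Each of these pieces has coordinates $(\alpha,h,\theta,w)$ with $(\theta,w)\in G$, and by \eqref{glue} the coordinates agree on overlaps. Thus $\varrho=|w|^2$ is a smooth function on $\cT$. The set $\cT$ is closed in $M\setminus\cS$, with boundary $\{\varrho=1/16\}$. By Lemma \ref{lem:sol}(ii), $X\varrho=0$.

\begin{lemma}\label{lem:Z}
There is a smooth vertical field $Z$ on $M\setminus\cS$ such that:

(i) $ZH>0$ outside the interior of $\cT$;

(ii) $Z\varrho<0$ on $\cT\cap\{\varrho>0\}$;

(iii) $ZH<0$ on $\cT\cap\{\varrho=0\}$;

(iv) $Z|x|^2<0$ for $\alpha\ge3$.
\end{lemma}

\begin{proof}
The conditions are convex, so it is enough to satisfy them locally. For $\alpha<3$, use $\nabla H$ outside $\cT$. Near a point of $\cT$ use $(\dot h,\dot\theta,\dot w)=(\pm1,0,-w)$, with the plus sign if $\varrho>0$ at that point and the minus sign otherwise.

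Near a point with $\alpha\ge3$, the set $\cT$ reduces to the tail, where $\varrho=|z_1z_2|^2/\delta_0(H)^2$. Use the field $(-z_1,0)-\chi_0(\varrho)\partial_h$, where $\chi_0\ge0$, $\chi_0(0)=1$, and $\chi_0$ is supported in $\{\varrho<1/16\}$. For $z_1\ne0$, the first term increases $H$ and decreases both $\varrho$ and $|x|$. The second term preserves $\varrho$. Where it is non-zero, it decreases $H$ and $|x|^4=h^2+4\delta_0(h)^2\varrho$. Since $\{z_1=0\}=\{\varrho=0\}$ here, all four conditions hold.
\end{proof}

Choose a smooth $\eta>0$ on $M\setminus\cS$ such that $\eta Z$, extended by zero, is smooth on $I\times\C^2$, has bounded first derivatives, and vanishes to infinite order at $x=0$. A sum of compactly supported bump functions with sufficiently small coefficients will do. Put
\[
f=(\tau_1z_1,\tau_2z_2)+X+\eta Z,\qquad f(\alpha,0)=0.
\]
Lemma \ref{lem:lip} gives parts (i) and (ii) of Theorem \ref{thm:example}. In particular, solutions are unique.

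To prove (iii), consider a non-zero periodic solution, possibly constant. For $\alpha\le-3$ the function $H$ strictly increases along it, and for $\alpha\ge3$ the function $|x|$ strictly decreases. So $|\alpha|<3$. By Lemma \ref{lem:sol}(iii), the set $\cS$ is invariant and contains no closed orbit or equilibrium. Hence the solution lies in $M\setminus\cS$. It can cross the boundary of $\cT$ only inwards, so it lies either in $\cT$ or outside $\cT$. Outside $\cT$, the function $H$ strictly increases. In $\cT$, Lemma \ref{lem:Z}(ii) forces $\varrho\equiv0$, and then $H$ strictly decreases. This contradiction completes the proof. \hfill$\Box$

\begin{remark}
For every $\alpha\in[-2,2]$, the invariant solenoids in $\cS$ accumulate at the origin. They take the place of the missing branch of cycles.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The implication (a)$\Rightarrow$(b) is Theorem \ref{thm:HBKR}, and (b)$\Rightarrow$(c) is trivial. For the rest of this section we assume that {\bf (W)} fails, and we construct an admissible $f$ violating (c).

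\subsection{Perturbation of the linear part}

On either side of each point of $I$, the matrix $A$ has a real Jordan form over the field of convergent real Puiseux series. We can therefore subdivide $I$ into finitely many closed intervals $J$ with the following properties. In the interior of $J$, the eigenvalues and a Jordan basis closed under conjugation are analytic, and they have Puiseux expansions at the end-points. The real part of each eigenvalue vanishes identically or nowhere in the interior of $J$. The eigenvectors in this basis, normalized to length one, extend continuously to $J$.

By an {\it exit} we mean an interval $J$, an end-point $\alpha_j$ of $J$, and a vector of the Jordan basis whose eigenvalue $\tau_j+i\omega_j$ satisfies
\[
\tau_j>0\ \text{ inside }J,\qquad\tau_j(\alpha_j)=0,\qquad\omega_j(\alpha_j)>0.
\]
Number the exits $j=1,\dots,n$. Put $\varepsilon_j=1$ if $J$ lies to the right of $\alpha_j$, and $\varepsilon_j=-1$ otherwise. We say that the exit is located at $(\alpha_j,\omega_j(\alpha_j))\in\cZ$.

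Let $\kappa(\alpha)\in[0,1/(2n)]$ equal $|\alpha-\alpha_j|^\ell$ near each $\alpha_j$, and cut it off smoothly outside small neighborhoods of these points. On each of the one-sided neighborhoods, let $D(\alpha)$ be the real matrix which multiplies the vector of each exit $j$ belonging to it, and the conjugate vector, by $j\kappa$, and which annihilates the other basis vectors. Put $D=0$ elsewhere, and everywhere if $n=0$. For a large integer $\ell$, the matrix $D$ is continuous and vanishes at the subdivision points. Set
\[
B(\alpha,\mu)=A(\alpha)+\mu\big(D(\alpha)-{\rm Id}\big),\qquad 0<\mu\le\mu_0<1.
\]
The $j$-th exit gives an eigenvalue $\nu_j+i\omega_j$ of $B$, where $\nu_j=\tau_j-\mu(1-j\kappa)$. Apart from these and their conjugates, the eigenvalues of $A$ are shifted by $-\mu$. For large $\ell$ and small $\mu_0$, the matrix $B$ is invertible and the following hold.

\smallskip
{\bf (B1)} For $\alpha\in J\setminus\{\alpha_j\}$ close to $\alpha_j$, the eigenvalue $\nu_j+i\omega_j$ is simple. It has a unit eigenvector $v_j(\alpha,\mu)$ which converges as $\alpha\to\alpha_j$, uniformly in $\mu$, to an eigenvector of $A(\alpha_j)$ independent of $\mu$.

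\smallskip
{\bf (B2)} The matrix $B$ is hyperbolic except on $n$ disjoint curves $\gamma_j=\{\nu_j=0\}$. These are graphs $\alpha=a_j(\mu)$ with $a_j(\mu)\to\alpha_j$ as $\mu\to0$. One has $\nu_j<0$ between $\alpha_j$ and $a_j(\mu)$, and $\nu_j>0$ just beyond $a_j(\mu)$.

\smallskip
Indeed, identically equal eigenvalues are separated by $\mu D$, while the non-zero differences of eigenvalues, and of their real parts, dominate $\kappa$. Within a Jordan chain, the eigenvector of $B$ is a polynomial in $\mu\kappa$ whose constant term is the eigenvector of $A$. This gives {\bf (B1)}. The curves in {\bf (B2)} are given by $\mu=\tau_j/(1-j\kappa)$. On a given side of a given point these are distinct positive Puiseux series vanishing at that point, so near it they are strictly monotone and strictly ordered.

The assertion to be proved is unaffected by a homeomorphic change of the parameter. We make a change which has the form $\alpha_*\pm e^{-1/|\alpha-\alpha_*|}$ near every subdivision point $\alpha_*$ and is a diffeomorphism elsewhere. After it, $A$, $B$, and the eigenvalues and unit eigenvectors above are smooth.

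\subsection{Paths of linear cycles}

A {\it linear cycle} is a triple $(\alpha,\beta,u)$, where $\beta>0$ and $u:S^1\to\R^d\setminus\{0\}$ satisfies $\beta u'=A(\alpha)u$. Its $q$-fold cover is $(\alpha,\beta/q,u(q\,\cdot))$. By {\bf (B1)}, each exit determines the linear cycle
\[
c_j=\big(\alpha_j,\ \omega_j(\alpha_j),\ {\rm Re}(e^{i\theta}v_j(\alpha_j,\mu))\big).
\]

\begin{lemma}\label{lem:paths}
The exits can be divided into pairs and singletons so that:

(i) for each pair $\{j,k\}$, one has $\varepsilon_j=-\varepsilon_k$, and a smooth path of linear cycles joins $c_j$ to $c_k$;

(ii) for each singleton $j$, there are an integer $q\ge2$ and a smooth path of linear cycles $c(t)$, $t\ge1$, such that $c(1)=c_j$ and $c(t+1)$ is the $q$-fold cover of $c(t)$ for $t\ge2$.
\end{lemma}

\begin{proof}
The set $\{\Lambda=0,\ \beta>0\}$ is a finite union of graphs of continuous functions $\beta_m>0$, each defined on an interval $J$ or at a subdivision point and carrying a continuous eigenvector. So $\cZ$ is the locally finite union of the graphs $\Gamma_{m,l}$ of $\beta_m/l$. Each $\Gamma_{m,l}$ lifts to the space of linear cycles. The linear cycles over a point of $\cZ$ form a vector space of dimension at least two with the origin removed. Hence any two linear cycles over one component of $\cZ$ are joined by a piecewise smooth path, which becomes smooth if we slow it down at the junctions.

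Let $\mathcal C$ be a compact component of $\cZ$. Take a compact neighborhood $\mathcal U$ of $\mathcal C$ with smooth boundary and $\mathcal U\cap\cZ=\mathcal C$. Each boundary circle of $\mathcal U$ bounds a disc in $I\times(0,\infty)$. Since {\bf (W)} fails, $\deg(\Lambda,\mathcal U)=0$. For small $\mu$, the map $\det(i\beta\,{\rm Id}-B)$ has the same degree. Its zeros in $\mathcal U$ correspond to the exits located in $\mathcal C$ and have local degrees $-\varepsilon_j$. So these exits can be paired as in (i).

Let $\mathcal C$ be a non-compact component. We claim that it contains $\Gamma_{m,l}$ and $\Gamma_{m,ql}$ for some $m$, $l$ and $q\ge2$. Denote by $R_{mm'}$ the range of $\beta_m/\beta_{m'}$ on their common domain. It is empty, a point, or an interval, and $\Gamma_{m,l}$ meets $\Gamma_{m',l'}$ exactly when $l/l'\in R_{mm'}$. By K\"onig's lemma, $\mathcal C$ contains an infinite sequence of graphs with distinct labels $(m,l)$, each meeting the next.

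Suppose that, for some $m$ occurring infinitely often in this sequence, some $R_{mm'}$ is a non-degenerate interval. For every large $l$ there is an $l'$ such that $l/l'$ and $(l+1)/l'$ both lie in $R_{mm'}$. Then all $\Gamma_{m,l}$ with large $l$ lie in $\mathcal C$, and the claim follows. Otherwise, the ratios of consecutive integers $l$ in the sequence take finitely many values, so only finitely many primes divide these integers. By Dickson's lemma, among the infinitely many $l$ that occur with one and the same $m$, one divides another. This proves the claim.

Now join $c_j$ to a linear cycle over $\Gamma_{m,l}$, join this cycle to its $q$-fold cover, and continue by taking covers. This gives (ii).
\end{proof}

\subsection{A Lyapunov function}

Choose thin neighborhoods $U_j$ of the curves $\gamma_j$ in $I\times(0,\mu_0]$. Their closures should be disjoint and avoid the lines $\alpha=\alpha_k$, and $|\nu_j|<\mu$ should hold in $U_j$. Over $U_j$, write $x={\rm Re}(zv_j)+y$, where $z\in\C$ and $y$ lies in the complementary spectral subspace of $B$.

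For a vector $y$ with unstable and stable components $y^+$ and $y^-$, put
\[
P^+(y)=\int_{-\infty}^0|e^{tB}y^+|^2dt,\qquad P^-(y)=\int_0^\infty|e^{tB}y^-|^2dt .
\]
The derivatives of these forms along $B$ are $|y^+|^2$ and $-|y^-|^2$. We define quadratic forms $N>0$ and $Q$, smooth in $(\alpha,\mu)$. Outside the sets $U_j$, let
\begin{equation}\label{outer}
N=P^+(x)+P^-(x),\qquad Q=P^+(x)-P^-(x).
\end{equation}
Near $\gamma_j$, let
\begin{equation}\label{inner}
N=|z|^2+P^+(y)+P^-(y),\qquad Q=\nu_j|z|^2+P^+(y)-P^-(y).
\end{equation}
Inside $U_j$ we pass from \eqref{inner} to \eqref{outer} in two stages. First we change the coefficient $\nu_j$ to ${\rm sign}\,\nu_j$ without changing its sign. Then we take a convex combination with \eqref{outer}, using the same weights for $N$ and $Q$.

Denote by $\dot N,\dot Q$ the derivatives along $B$ at fixed $(\alpha,\mu)$. For $x\ne0$ we have $\dot Q>0$, except on the set
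\[
\Delta=\bigcup_j\{(\alpha,\mu)\in\gamma_j,\ y=0\}.
\]
Fix closed strips $\cE_j=\{|\alpha-a_j(\mu)|\le\epsilon_j(\mu)\}$, with smooth $\epsilon_j>0$, near which \eqref{inner} holds.

Let $s:(0,\mu_0)\to\R$ be an increasing diffeomorphism. Below, ``$s'$ is large'' means that $s'$ exceeds a suitable continuous function of $\mu$, and we impose finitely many such requirements. For large $s'$, the formula
\[
x=e^{s(\mu)}\xi,\qquad N_{\alpha,\mu}(\xi)=1,
\]
makes $(\alpha,\mu,\xi)$ a coordinate system on $M$, because along each ray $\log|x|$ has $\mu$-derivative at least $s'/2$. From now on, $\mu$ and $s$ are regarded as functions on $M$. Since $\mu\to0$ uniformly as $x\to0$, a continuous vertical field $X$ on $M$, extended by zero, is admissible whenever
\begin{equation}\label{close}
|X-A(\alpha)x|\le C\mu|x|.
\end{equation}
The constant $C$ may increase finitely many times in what follows. Define
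\[
L=e^{2s}Q_{\alpha,\mu}(\xi).
\]
By a {\it critical point} we mean a point of $M$ where $D_xL=0$. At all other points, $(\alpha,L)$ is a submersion.

\begin{lemma}\label{lem:lyap}
For large $s'$, there is a smooth vertical field $X_0$ satisfying \eqref{close} and $X_0L\ge0$. All critical points lie in the sets $\{(\alpha,\mu)\in{\rm int}\,\cE_j,\ y=0\}$.
\end{lemma}

\begin{proof}
Put $g=\dot N(\xi)/2$. Along the field $Bx$,
\[
\dot\mu=\frac{2g}{2s'-\partial_\mu N(\xi)},\qquad e^{-2s}\dot L=\dot Q(\xi)+\partial_\mu Q(\xi)\,\dot\mu .
\]
So $\dot L>0$ outside any prescribed neighborhood of $\Delta$, once $s'$ is large.

Since $g=0$ on $\Delta$, there is a neighborhood $O$ of $\Delta$, lying over the interiors of the $\cE_j$, in which $|g|<\mu$ and $4|g|P^\pm(y)\le|y^\pm|^2$. Here $y$ denotes the component of $\xi$. In $O$,
\begin{equation}\label{Lnear}
L=e^{2s}\big(\nu_j+(1-\nu_j)P^+(y)-(1+\nu_j)P^-(y)\big).
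\end{equation}
The field $Bx-gx$ preserves $\mu$, and along it
\[
e^{-2s}\dot L=(1-\nu_j)\big(|y^+|^2-2gP^+\big)+(1+\nu_j)\big(|y^-|^2+2gP^-\big).
\]
This is non-negative, and positive for $y\ne0$. Take $X_0=Bx-\psi gx$, where the cut-off $\psi$ is supported in $O$ and equals $1$ near $\Delta$.
\end{proof}

\subsection{Sheets of approximate cycles}

For each exit, consider the strip in the $(\alpha,\mu)$-plane between the edge of $\cE_j$ on which $\nu_j>0$ and the line $\alpha=\alpha_j$. Parameterize it by $(t,s)\in[0,1]\times\R$, so that $\partial_t\alpha\ne0$ for $t<1$ and $\alpha-\alpha_j$ vanishes to infinite order at $t=1$. Assign to its points the loops $u={\rm Re}(e^{i\theta}v_j)$ and the frequencies $\beta=\omega_j$. At $t=1$ we obtain $c_j$. Continue for $t\ge1$ along the path of Lemma \ref{lem:paths}, independently of $s$. For a pair $\{j,k\}$, finish with the strip of $k$, traversed backwards.

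We obtain a surface $\Sigma$, which is a disjoint union of strips (one per pair) and half-planes (one per singleton). It carries a smooth family $(\alpha,\beta,u)$. We call the subsets $\cE_j\subset\Sigma$ its {\it ends}. Define
\[
F:\Sigma\times S^1\to M,\qquad F(t,s,\theta)=\Big(\alpha,\ e^s\,u(\theta)\big/\sqrt{N(u(\theta))}\Big).
\]

\begin{lemma}\label{lem:sheet}
For large $s'$:

(i) the map $b=(\alpha,L)\circ F$ is independent of $\theta$;

(ii) the vectors $\beta\,\partial_\theta F$ are non-zero and satisfy \eqref{close};

(iii) over the ends $F$ is an embedding, and elsewhere it avoids the critical points;

(iv) near each point of $\Sigma$ outside the interiors of the ends, either $b$ is a local diffeomorphism or $L\circ F=-e^{2s}$. The first alternative holds on the edges of the ends, where, at fixed $\alpha$, the derivative $\partial_s(L\circ F)$ has the sign of $\nu_j$.
\end{lemma}

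\begin{proof}
Every loop satisfies $Bu=\nu u+\beta u'$ with $|\nu|\le\mu$. Here $\nu=\nu_j$ on the strip of the $j$-th exit. On linear cycles $\nu=-\mu$, since $D$ annihilates them.

Except for the loops of the $j$-th exit over $U_j$, all loops lie in a stable subspace on which $N=-Q=P^-$. Over $U_j$, the forms $Q$ and $N$ are proportional on the plane $\{y=0\}$ by construction, with a factor having the sign of $\nu_j$. This gives (i), and also (iv) for large $s'$. Over $\cE_j$, the loops of the $j$-th exit fill the set $\{y=0\}$, and all other loops have $z=0$. This gives (iii).

If $\nu<0$, then
\[
P^-(u(\theta))=\int_0^\infty e^{2\nu t}|u(\theta+\beta t)|^2dt\ge\frac{\min|u|^2}{2\mu},\qquad
\beta\,\partial_\theta P^-(u)=-|u|^2-2\nu P^-(u).
\]
The ratios $\max|u|/\min|u|$ are bounded, by {\bf (B1)} and Lemma \ref{lem:paths}. Hence $|\beta\,\partial_\theta P^-(u)|\le C\mu P^-(u)$. Since $|z|$ is constant on each loop, the same estimate holds for $N(u)$ on all of $\Sigma$. Together with $\|B-A\|\le C\mu$, it gives \eqref{close}. Finally, $\partial_\theta F=0$ would make $u(\theta)$ a real eigenvector of $B$, whereas it is a combination of eigenvectors with non-real eigenvalues.
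\end{proof}

\subsection{General position}

We now perturb $F$ to an embedding, keeping it fixed over the ends. For a half-plane, we start with the relation
\begin{equation}\label{per}
F(t+1,s,\theta)=F(t,s,q\theta),\qquad\beta(t+1)=\beta(t)/q\qquad(t\ge2).
\end{equation}
All perturbations are small in the Whitney topology, on the fundamental domain $t\le3$ in Step I and on the manifold $W$ in Step III. They therefore preserve parts (ii) and (iii) of Lemma \ref{lem:sheet}.

\medskip
{\it Step I: The map $b$.} Outside the ends, $b$ can be singular only where it has the form $(a(t,s),-e^{2s})$. By jet transversality, we perturb $a$ there so that $\partial_ta$, $\partial_t^2a$ and $\partial_t^3a$ have no common zero. On a half-plane, we do this first on the annulus $\{t\ge2\}/\mathbb Z$ and then extend. We realize the perturbation by moving $F$ along a field on which $d\alpha=1$ and $dL=0$. This preserves \eqref{per} and Lemma \ref{lem:sheet}(i).

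Outside the ends, $b$ now has discrete fibers, and its singular points lie on countably many curves parameterized by $s$. So this part of $\Sigma$ is a countable union of compact sets on each of which $b$ has a Lipschitz inverse. At a singular point, $\ker db=\R\partial_t$ and $(1,0)\notin{\rm im}\,db$.

\medskip
{\it Step II: Adding the solenoids.} For a half-plane, use Lemma \ref{lem:sol} with the corresponding $q$. Let $W$ be the quotient of
\[
\big([0,\infty)\times\R\times{\rm int}\,G\big)\cup\big((2,\infty)\times\R\times{\rm int}\,\cV\big)
\]
by the relation $(t+1,s,\zeta)\sim(t,s,\Phi(\zeta))$, $t>2$. It is a Hausdorff manifold, because $\Phi$ is an embedding and $G\cap\Phi(\cV)=\emptyset$. The {\it sheet} $\{w=0\}$ injects into $W$. Its closure $\Omega$ is the union of the sheet and the closed set $\cS$, defined as the image of $(2,\infty)\times\R\times S$. For $2<t\le3$, the fiber of $\Omega$ over $(t,s)$ is $K$. The function $s$ is proper on $\Omega$.

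By Lemma \ref{lem:sol}, the field $\beta\,\partial_\theta$ on the sheet extends to a continuous field $\Xi$ on $\Omega$, equal to $\beta\,(1,Y)$ for $t>2$. By \eqref{per}, the map $F$, taken to be independent of $w$, descends to a smooth map on $W$.

For a strip of $\Sigma$, let $W=\Omega$ be its product with $S^1$. From now on $W$, $\Omega$ and $\cS$ denote the disjoint unions over all components of $\Sigma$.

\medskip
{\it Step III: Embedding.} Consider the smooth maps $F':W\to M$ which satisfy $(\alpha,L)\circ F'=b$ and equal $F$ over the ends. They form a Baire space in the Whitney topology (see \cite[Chapter 2, Theorem 4.4]{Hirsch}). We claim that a generic $F'$ near $F$ is injective on $\Omega$ and is an immersion on the sheets.

Let $K_1,K_2\subset\Omega$ be disjoint compact sets, with $K_1$ away from the ends. The condition $F'(K_1)\cap F'(K_2)=\emptyset$ is open. To see that it is dense, we may subdivide $K_1$ and assume that $F'(K_1)$ lies in a chart whose first two coordinates are $\alpha$ and $L$. Add a small vector $v\in\R^{d-1}$ to the remaining coordinates near $K_1$, using a cut-off that vanishes on $K_2$ and over the ends. A coincidence can occur only between points with the same value of $b$. By Step I, the bad vectors $v$ are covered by countably many Lipschitz images of subsets of $\R^2\times K\times K'$, where $K,K'$ are sets as in Lemma \ref{lem:sol}. Their Hausdorff dimension is less than
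\[
2+\tfrac32+\tfrac32=5\le d-1.
\]
So almost every $v$ is good. Countably many pairs $K_1,K_2$ give injectivity.

On the sheets, $F'$ is an immersion over the ends and wherever $b$ is non-singular. The remaining points lie on countably many surfaces, where we need $\partial_tF'\notin\R\,\partial_\theta F'$. Adding $tv$ locally achieves this for all $v$ outside a set of dimension at most $3$. The claim follows.

Rename such a map $F$. It is proper on $\Omega$, so we can identify $\Omega$ with a closed subset of $M$. Then $\Xi$ becomes a continuous non-vanishing vertical field on $\Omega$ which satisfies \eqref{close} and $\Xi L=0$. The sheets form a three-dimensional submanifold with boundary, closed in $M\setminus\cS$.

\subsection{Reduction by a circle action}

Let $\cN=\Sigma\times\mathbb D$, where $\mathbb D$ is the closed unit ball of $\R^{d-2}$.

\begin{lemma}\label{lem:tube}
The sheets have an arbitrarily thin tubular neighborhood $\cN\times S^1\subset M\setminus\cS$ in which $\alpha$ and $L$ are independent of $\theta$.
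\end{lemma}

\begin{proof}
Over an end, the action $z\mapsto e^{i\theta}z$ preserves $\alpha$, $\mu$ and $L$, and $F$ is equivariant. Choose there an equivariant normal frame $e_0,\dots,e_{d-3}$. Near the inner edge of the end, $b$ is a local diffeomorphism. By adding tangent vectors, we can therefore arrange near this edge that
\begin{equation}\label{frame}
d(\alpha,L)e_0=(1,0),\qquad d(\alpha,L)e_i=0\quad(i\ge1).
\end{equation}

We extend the frame over the rest of the sheets, keeping \eqref{frame}. The possible values of $e_0$ form an affine space of dimension $d-1$. Those tangent to the sheet form a line where $b$ is non-singular, and there are none where $b$ is singular. Since $d-2>3$, a generic extension $e_0$ is nowhere tangent. The normal bundle modulo $e_0$ is orientable of rank $d-3\ge3$, and it can be represented by a subbundle of $\ker d(\alpha,L)$. Over a half-plane, the frame $e_1,\dots,e_{d-3}$ extends without obstruction.

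Over a strip, the frames at the two ends may differ in orientation and by an element of
\[
\pi_1(SO(d-3))\cong\pi_1(SO(d-2))\cong\mathbb Z_2.
\]
The orientation is corrected by reversing $e_1$ at one end. To correct the second class, note that at this end one of the spaces of $y^+$, $y^-$ has dimension at least two. Let the circle also rotate a plane in that space once, orthogonally with respect to $P^\pm$. The new action still preserves $\alpha,\mu,L$ and agrees with the old one on the sheet. Its equivariant frames differ from the old ones by the generator of $\mathbb Z_2$. So the frame extends for one of the two actions.

Take a tubular map with these normal derivatives which is equivariant over the ends. Its composition with $(\alpha,L)$ coincides with its own $\theta$-average over the ends. Elsewhere, by \eqref{frame}, the difference is of second order in the normal variable, and $(\alpha,L)$ is a submersion. By the implicit function theorem, a second order correction of the tubular map removes the difference. It remains to shrink the radius, as a function on $\Sigma$.
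\end{proof}

Thus $\alpha$ and $L$ descend to $\cN$, and $\alpha$ is a submersion on $\cN$ with fibers of dimension $d-1$.

\begin{lemma}\label{lem:nonzero}
There is a smooth nowhere vanishing vertical field $V$ on $\cN$ with $VL>0$ near $\partial\cN$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lyap}, the vertical gradient $V_0$ of $L$ vanishes only on the sheets, over the interiors of the ends. We show that $V_0$ extends from a collar of $\partial\cN$ without zeros. The components of $\cN$ are contractible, so the vertical bundle is trivial. A component over a half-plane retracts onto its boundary, and there is nothing more to prove for it.

The component of a pair $\{j,k\}$ is the product of a $(d-1)$-ball with the $s$-axis. By Hopf's theorem, the only obstruction is the degree of $V_0$ on a slice $\{s={\rm const}\}$. This degree is the sum of the contributions of the two ends. Orient the vertical bundle, orient $\cN$ by putting $\alpha$ first, and co-orient the slice by $s$. Near the $j$-th end use the coordinates $(\alpha,s,y)$. Up to a sign common to both ends, the contribution is the degree of
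\[
(\alpha,y)\mapsto(\partial_sL,\ \partial_yL).
\]
By \eqref{Lnear} and Lemma \ref{lem:sheet}(iv), this degree is
\[
\varepsilon_j(-1)^{\dim y^-}=\varepsilon_j\,{\rm sign}\det B .
\]
The sign of $\det B$ is constant and $\varepsilon_j+\varepsilon_k=0$. So the obstruction vanishes.
\end{proof}

\subsection{Construction of $f$}

First we construct a continuous vertical field $X$ on $M$ which satisfies \eqref{close} and
\begin{equation}\label{X}
XL\ge0\ \text{ on }M,\qquad X=\Xi\ \text{ on }\cS,\qquad X=\beta\,\partial_\theta\ \text{ on }\cN\times S^1.
\end{equation}
Extend $\Xi|_\cS$ to a continuous section of $\ker d(\alpha,L)$ near $\cS$, and glue it to $X_0$ by a cut-off. Then glue the result to $\beta\,\partial_\theta$, using a cut-off equal to $1$ on $\cN\times S^1$ and supported in a slightly larger tube. Choose this tube so thin that $\beta\,\partial_\theta$ satisfies \eqref{close} in it, and that each of its points $p$, with foot point $p_0$ on the sheet, satisfies
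\[
|p-p_0|+|\beta\,\partial_\theta(p)-\Xi(p_0)|\le\tfrac12{\rm dist}(p_0,\cS).
\]
Since $\Xi$ is continuous on $\Omega$, the resulting field is continuous at the points of $\cS$ as well. Both \eqref{close} and $XL\ge0$ are preserved by convex combinations, so \eqref{X} holds.

Apply Lemma \ref{lem:wilson} of the Appendix to $V$ and the closed set $\mathcal B=\{VL\le0\}\subset{\rm int}\,\cN$. We obtain a field $V'$ and a family of plugs. Lift $V'$ to $\cN\times S^1$, and extend it to a smooth vertical field $Z$ on $M\setminus\cS$ with $ZL>0$ outside the tube. This is possible because all critical points lie inside the tube. Choose a smooth $\eta>0$ on $M\setminus\cS$ with
\[
|\eta Z|\le\min\{\mu|x|,\ {\rm dist}(\cdot,\cS)\},
\]
extend $\eta Z$ by zero, and put
\[
f=X+\eta Z,\qquad f(\alpha,0)=0.
\]
This map is continuous and satisfies \eqref{close}, so it is admissible.

Suppose that $x(t)$ is a non-zero periodic solution, possibly constant. As $|f|\le C|x|$, it never reaches the origin. While it is in the tube, its projection to $\cN$ follows an orbit of $V'$ with positive speed. It cannot stay in a plug for all positive or all negative times, since by periodicity the plug would then contain a closed orbit. So each visit to a plug is a complete passage, whose entry and exit points are joined by a segment of a $V$-orbit.

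Replace every passage by this segment. The modified path cannot meet $\mathcal B$, for otherwise the solution would be trapped in a plug, by Lemma \ref{lem:wilson}(iii). Since $L$ is independent of $\theta$, it follows that $L$ has a positive increment over every passage. At all other times, $\frac d{dt}L(x(t))\ge0$, with strict inequality outside $\cS$. The function $L(x(t))$ is of class $C^1$ and periodic. Hence there are no passages, and the solution lies in $\cS$.

Along the solution, $\alpha$ and $L$ are now constant. Since $b$ has discrete fibers, the solution lies in a single copy of $S$. By Lemma \ref{lem:sol}(iii), it lies on one orbit of $\Xi$, and by \eqref{X} it moves along that orbit with $\dot\theta=\beta>0$. It is thus a closed curve in $S$ of positive degree, contrary to Lemma \ref{lem:sol}(iii). So (c) fails, and the proof is complete. \hfill$\Box$

\section{Appendix: Wilson plugs}

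The following is Wilson's construction \cite{Wilson}, in the parametric form of \cite[Sections 2 and 3.1]{PPP}. We include the argument because our manifold is not compact.

\begin{lemma}\label{lem:wilson}
Let $\alpha:\cN\to\R$ be a submersion with fibers of dimension $m\ge4$. Let $V$ be a smooth nowhere vanishing vertical field, and let $\mathcal B\subset{\rm int}\,\cN$ be closed in $\cN$. Then there are a locally finite family of disjoint compact flow boxes of $V$ in ${\rm int}\,\cN$, called plugs, and a smooth nowhere vanishing vertical field $V'$, equal to $V$ outside the plugs and near their boundaries, such that:

(i) no plug contains a closed orbit of $V'$;

(ii) an orbit of $V'$ that enters and leaves a plug leaves it at the same point as the orbit of $V$ with the same entry point;

(iii) the forward $V$-orbit of each point of $\mathcal B$ reaches an entry point of a plug whose forward $V'$-orbit never leaves that plug.
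\end{lemma}

\begin{proof}
Cover $\mathcal B$ by compact flow boxes $D_i\times[-1,0]$, contained in a locally finite family of larger boxes $D_i'\times[-1,2]\subset{\rm int}\,\cN$. Here $V=\partial_r$, where $r$ is the last coordinate, and $\alpha$ is one of the coordinates on $D_i'\subset\R^m$.

We choose disjoint compact transversals by induction on $i$. For $p\in D_i$, the segment $\{p\}\times[1,2]$ meets the earlier transversals in finitely many points. Take a height $r\in(1,2)$ different from these. Since $m-1\ge3$, the slice at this height contains a small copy of $\mathbb T^2\times\{v\in\R^{m-2}:|v|\le1\}$ which misses the earlier transversals, on which $\alpha$ depends only on $v$, and whose part $\{|v|<1/2\}$ contains $p$. Finitely many such parts cover $D_i$, and we make their heights distinct by small shifts.

Thicken all the transversals along $V$ to disjoint boxes. In each box, rescale $r$ to range over $[-1,1]$, so that $V=c\,\partial_r$ with $c>0$. Let $R$ be an irrational linear field on $\mathbb T^2$, and put
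\[
V'=c\,\big(g_1(v,r)\,\partial_r+g_2(v,r)\,R\big).
\]
Here $g_1\ge0$ is even in $r$, $g_2$ is odd in $r$, and $g_1=1$, $g_2=0$ near the boundary. The function $g_1$ vanishes exactly on $\{|v|\le1/2,\ r=\pm1/2\}$, and $g_2\ne0$ on this set. A closed orbit in the box would lie in $\{g_1=0\}$, where the flow is irrational. This gives (i). The symmetry in $r$ gives (ii). Orbits entering with $|v|\le1/2$ never reach $r=-1/2$, which gives (iii).
\end{proof}

\end{document}
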